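# A Short Proof of the Optimality of Right-Invariant Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction under Kullback-Leibler risk when a locally compact group acts simply transitively on the parameter space. A theorem of Bolik and Hofmann says that the posterior predictive of the right-invariant prior is the best invariant procedure, and that it is minimax among all procedures if the group is amenable. Their proof disintegrates the observation space into orbits and then invokes a theorem of Liang and Barron. We obtain both conclusions from one inequality, proved with $1+\log t\le t$ and Tonelli's theorem. The argument needs neither their orbit regularity assumption nor continuity of the densities. As applications, we recover their optimality results for the multivariate normal distribution and for Gaussian process regression.

## 1 Introduction

Suppose that we have observed $x\in\mathcal Y^n$ and want to predict $z\in\mathcal Y^m$. Under a parameter $\theta\in\Theta$, let $P_\theta$ be the law of $x$ and $P_{\theta,x}$ the conditional law of $z$, with densities $p(x\mid\theta)$ and $p(z\mid x,\theta)$. A prior $\rho$, possibly improper, gives the marginal density, the posterior and the posterior predictive:

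$$
\bar p(x)=\int p(x\mid\theta)\,\rho(d\theta),\qquad 
\Pi_x(d\theta)=\frac{p(x\mid\theta)}{\bar p(x)}\,\rho(d\theta),\qquad 
q^\rho_x=\int P_{\theta,x}\,\Pi_x(d\theta). \tag{1}
$$

More generally, a *predictive procedure* is any Markov kernel $x\mapsto q_x$ from $\mathcal Y^n$ to $\mathcal Y^m$. Its loss and its *predictive risk*, both with values in $[0,\infty]$, are

$$
L_q(\theta,x)=D_{KL}(P_{\theta,x}\,\|\,q_x),\qquad R(\theta,q)=\int L_q(\theta,x)\,P_\theta(dx).
$$

If $\rho$ is proper, then $q^\rho$ minimizes the average risk under $\rho$ [1]. We are interested in minimizing the worst-case risk $\sup_\theta R(\theta,q)$.

This problem has an explicit solution for models with enough symmetry. Let a group $G$ act on $\Theta$ and on $\mathcal Y^n$, and for each $g\in G$ and $x\in\mathcal Y^n$ let $g_x$ be a Borel automorphism of $\mathcal Y^m$. Writing $g\mu$ for the image of a measure $\mu$ under $g$, we call the model *invariant* if

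$$
P_{g\theta}=gP_\theta,\qquad P_{g\theta,gx}=g_xP_{\theta,x}\qquad\text{for all }g,\theta,x. \tag{2}
$$

A procedure is *invariant* if $q_{gx}=g_xq_x$ for all $g$ and $x$. It is *almost invariant* if, for each $g$, this holds for almost all $x$.

### 1.1 Prior Work

The connection between best invariant rules and right Haar measure is classical, see Zidek [2]. For predictive distributions it was developed by Eaton and Sudderth [3] and by Komaki [4]. Liang and Barron [5] proved minimaxity under amenability, a result of Hunt-Stein type.

Bolik and Hofmann [6, Theorem 2.10] gave the measure-theoretic statement that we reprove. They disintegrate $P_\theta$ over the orbits, choose orbit representatives, and change variables using Jacobians and the modular function. For minimaxity they refer to [5], noting that the argument there extends to transformations $g_x$ that depend on $x$.

Several of our ingredients have precedents:

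- The closest is an identity of Zhu and of Eaton and Sudderth ([7], see also [8, Section 4]). It says that replacing $P_{\theta,x}$ by the right Haar predictive leaves expectations of invariant functions unchanged. The case $E=G$ of our identity (5) is a close relative.
- The variable $T$ in our proof is one step of Eaton's Markov chain [9], and the weight $u$ is a measurable analogue of a Bruhat cutoff function.
- Averaging the risk over large parameter sets goes back at least to Girshick and Savage [10] and Kiefer [11]. See [12] for a version for predictive densities that, like ours, ends with Fatou's lemma.

Our contribution is to restrict Aitchison's inequality to a set of parameters and to weight it by a posterior probability. The resulting inequality gives both optimality statements. It requires no orbit space, no symmetrization of a competing procedure, and no limit of Bayes procedures.

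### 1.2 Adequacy of Assumptions

Theorem 2.4 below contains the theorem of [6]. The formulations differ as follows.

1. We drop orbit regularity and all continuity assumptions.
2. We take $G$ to be second countable, whereas [6] says $\sigma$-compact. The hypotheses of [6] force second countability (Appendix A).
3. The double integral that [6] requires to converge equals $\bar p(x)$, by Tonelli's theorem. As that integral presupposes, we use jointly measurable densities.
4. We allow all almost invariant competitors. The posterior predictive is itself determined only up to null sets, and Appendix B provides an invariant version.
5. We use the usual Kullback-Leibler divergence, whereas [6] also sets $D_{KL}(\mu\|\nu)=\infty$ whenever $\nu\not\ll\mu$. That convention is likewise preserved by Borel automorphisms, leaves the risk of $q^\rho$ unchanged, and can only increase other risks. Our conclusions therefore hold for it too.

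## 2 Main Result

Throughout, $\mathcal Y$ is a standard Borel space with a $\sigma$-finite measure $\eta$, and $P_\theta\sim\eta^n$ and $P_{\theta,x}\sim\eta^m$ for all $\theta$ and $x$. Here $\sim$ denotes mutual absolute continuity. The group $G$ is locally compact and second countable, its actions are Borel, its action on $\Theta$ is simply transitive, and (2) holds.

Fixing a base point, we identify $\Theta$ with $G$ acting on itself by left multiplication. We write $e$ for the identity element. From now on, the prior $\rho$ is a right Haar measure.

### 2.1 Mathematical Background

Let $\mu$ and $\nu$ be probability measures on $\mathcal Y^m$. If $\mu$ has $\eta^m$-density $f$ and the absolutely continuous part of $\nu$ has density $v$, then

$$D_{KL}(\mu\|\nu)=\int f\log(f/v)\,d\eta^m.$$

The negative part of the integrand is at most $v$, so the integral is well defined. The divergence is a Borel function of $(\mu,\nu)$, and it is unchanged when one Borel automorphism is applied to both arguments.

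We use amenability through its standard characterization by Følner sets, written here for right translations.

**Theorem 2.1** (Følner condition, [13, Chapter 4]). *A $\sigma$-compact locally compact group is amenable if and only if it has compact subsets $F_1,F_2,\dots$ of positive right Haar measure such that*

$$\frac{\rho(F_k\cap F_kg)}{\rho(F_k)}\longrightarrow1\qquad\text{for every } g\in G.$$

### 2.2 Two Properties of the Posterior

Assume in this subsection that $\bar p<\infty$ almost everywhere. Then

$$M=\int P_\theta\,\rho(d\theta)=\bar p\,\eta^n$$

is $\sigma$-finite and equivalent to $\eta^n$. On the null set where $\bar p(x)\in\{0,\infty\}$ we put $\Pi_x=\delta_e$. Bayes' rule takes the form

$$
\rho(d\theta)\,P_\theta(dx)=M(dx)\,\Pi_x(d\theta). \tag{3}
$$

The first property does not involve the group structure. For $E=G$ it is Aitchison's inequality [1].

**Lemma 2.2.** *For every procedure $q$, every $x$ and every Borel set $E\subseteq G$,*

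$$
\int_E\big(1+L_{q^\rho}(\theta,x)\big)\,\Pi_x(d\theta)\;\le\;1+\int_E L_q(\theta,x)\,\Pi_x(d\theta).
$$

*Proof.* Let $f_\theta=p(\cdot\mid x,\theta)$. The density $\bar f=\int f_\theta\,\Pi_x(d\theta)$ of $q_x^\rho$ is positive and finite almost everywhere. Let $v$ be the density of the absolutely continuous part of $q_x$. The inequality $1+\log t\le t$ at $t=v/\bar f$ gives

$$
1+\log\frac{f_\theta}{\bar f}\;\le\;\frac{v}{\bar f}+\log\frac{f_\theta}{v},
$$

where the right side is $+\infty$ if $v=0$. Integrate against $f_\theta(z)\,\eta^m(dz)\,\Pi_x(d\theta)$ over $\mathcal Y^m\times E$. Since $\int_E f_\theta\,\Pi_x(d\theta)\le\bar f$, the term $v/\bar f$ contributes at most $\int v\,d\eta^m\le1$. ∎

The second property is the familiar equivariance of the posterior.

**Lemma 2.3.** *For each $g\in G$, we have $\Pi_{gx}=g\Pi_x$ for almost all $x$.*

*Proof.* The measure $B\mapsto\rho(gB)$ is again a right Haar measure, so it equals $c\rho$ for some $c\in(0,\infty)$. By (2), for all Borel sets $A\subseteq\mathcal Y^n$ and $B\subseteq G$,

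$$\int_{gB}P_\theta(gA)\,\rho(d\theta)=c\int_BP_\theta(A)\,\rho(d\theta).$$

Taking $B=G$ shows that $M(gA)=cM(A)$. Rewriting both sides with (3) then gives

$$
c\int_A\Pi_{gx}(gB)\,M(dx)=\int_{gA}\Pi_x(gB)\,M(dx)=c\int_A\Pi_x(B)\,M(dx).
$$

Since $M$ is $\sigma$-finite, $\Pi_{gx}(gB)=\Pi_x(B)$ for almost all $x$. Let $B$ range over a countable algebra generating the Borel sets of $G$. ∎

### 2.3 Statement of the Theorem

**Theorem 2.4.** *Under the assumptions at the start of Section 2, the following hold.*

1. *The predictive risk of every almost invariant procedure is constant in $\theta$.*
2. *If $\bar p<\infty$ almost everywhere, then the posterior predictive $q^\rho$ of the right-invariant prior is almost invariant and has the smallest risk among all almost invariant procedures.*
3. *If in addition $G$ is amenable, then $q^\rho$ minimizes $\sup_\theta R(\theta,q)$ among all predictive procedures.*

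*Proof.* **Statement 1.** Let $q$ be almost invariant. By (2) and the invariance of the divergence, the function $\varphi=L_q$ satisfies

$$
\text{for each }\theta:\qquad \varphi(\theta,\theta x)=\varphi(e,x)\quad\text{for almost all }x. \tag{4}
$$

Integrating against $P_e$ and using $P_\theta=\theta P_e$, we get $R(\theta,q)=R(e,q)$.

**The main inequality.** Now assume $\bar p<\infty$ almost everywhere. By Lemma 2.3 and (2), for each $g$ and almost all $x$,

$$q^\rho_{gx}=\int P_{g\theta,gx}\,\Pi_x(d\theta)=g_xq^\rho_x.$$

So $q^\rho$ is almost invariant, and its risk is a constant $r\in[0,\infty]$.

Fix Borel sets $E,F\subseteq G$ with $0<\rho(F)<\infty$, and define the weight

$$u(x)=\Pi_x(F).$$

Then $0\le u\le1$, and $\int u\,dM=\rho(F)$ by (3). Let $X$ have law $P_e$, and let $T$ have conditional law $\Pi_X$ given $X$. For each $\theta$, Lemma 2.3 says that $u(\theta X)=\mathbb P(\theta T\in F\mid X)$ almost surely. Hence every measurable $\varphi\ge0$ satisfying (4) obeys

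$$
\begin{aligned}
\int_E\int u(x)\,\varphi(\theta,x)\,P_\theta(dx)\,\rho(d\theta)
&=\int_E\mathbb E\big[u(\theta X)\,\varphi(e,X)\big]\,\rho(d\theta)\\
&=\int_E\mathbb E\big[\mathbf 1\{\theta T\in F\}\,\varphi(e,X)\big]\,\rho(d\theta)\\
&=\mathbb E\big[\varphi(e,X)\,\rho(E\cap FT^{-1})\big],
\end{aligned} \tag{5}
$$

where the last step is Tonelli's theorem.

Multiply the inequality of Lemma 2.2 by $u(x)$, integrate against $M$, and use (3) on both sides. Evaluating the left side by (5) with $\varphi=1+L_{q^\rho}$, we find that **every** procedure $q$ satisfies

$$
\mathbb E\Big[\big(1+L_{q^\rho}(e,X)\big)\,\rho(E\cap FT^{-1})\Big]\;\le\;\rho(F)+\int_E\int u(x)\,L_q(\theta,x)\,P_\theta(dx)\,\rho(d\theta). \tag{6}
$$

**Statement 2.** Take $E=G$. By right invariance, $\rho(FT^{-1})=\rho(F)$, so the left side of (6) equals $\rho(F)(1+r)$. If $q$ is almost invariant, then (5) with $\varphi=L_q$ shows that the right side equals $\rho(F)(1+R(e,q))$. Thus $r\le R(e,q)$.

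**Statement 3.** Take $E=F=F_k$ from Theorem 2.1, and let $q$ be arbitrary. Dividing (6) by $\rho(F_k)$ and using $u\le1$ gives

$$
\mathbb E\left[\big(1+L_{q^\rho}(e,X)\big)\,\frac{\rho(F_k\cap F_kT^{-1})}{\rho(F_k)}\right]\;\le\;1+\sup_\theta R(\theta,q).
$$

The fraction tends to $1$ for every value of $T$. Fatou's lemma yields $1+r\le1+\sup_\theta R(\theta,q)$. ∎

The proof never subtracts one risk or entropy from another. It therefore needs no moment conditions and includes the case $r=\infty$. It also uses no composition rule for the maps $g_x$, so their dependence on $x$ requires no separate argument.

## 3 Application to the Multivariate Normal Distribution

The corollaries in this section and the next are due to Bolik and Hofmann, and the integrals are computed as in [6]. What changes is that orbit regularity no longer has to be verified.

**Corollary 3.1.** *Consider i.i.d. samples from $\mathcal N(\mu,UU^T)$ on $\mathbb R^d$, where $U$ is upper triangular with positive diagonal. For $n>d$, the posterior predictive of the prior $\prod_{i}U_{ii}^{-i}\,dU\,d\mu$ is minimax.*

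*Proof.* The maps $y\mapsto Uy+\mu$ form a solvable, hence amenable, Lie group. It satisfies (2) and acts simply transitively on the parameters. Right multiplication $(U,\mu)\mapsto(UV,Ub+\mu)$ has Jacobian $\prod_iV_{ii}^{\,i}$, so the prior is right-invariant.

Let $S=\sum_j(x_j-\bar x)(x_j-\bar x)^T$, which is positive definite for almost all $x$. Integrating out $\mu$ and substituting $H=U^{-1}$ gives

$$
\bar p(x)\propto\int\exp\big(-\tfrac12\operatorname{tr}(HSH^T)\big)\prod_iH_{ii}^{\,i+n-d-2}\,dH .
$$

The integrand is a Gaussian function times a polynomial, so the integral is finite. Theorem 2.4 applies. ∎

## 4 Application to Gaussian Process Regression

A Gaussian process with linear mean and fixed lengthscale, evaluated at $n+m$ distinct locations, gives the model $\mathcal N(D\beta,\sigma^2K)$ for $(x,z)$. Here $K$ is a known positive definite kernel matrix and $D$ is a known $(n+m)\times d$ design matrix. Let $D_1$ and $K_1$ be the blocks belonging to $x$.

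**Corollary 4.1.** *If $D_1$ has rank $d<n$, then the posterior predictive of the prior $d\beta\,d\sigma/\sigma$ is minimax.*

*Proof.* The maps $w\mapsto aw+Db$ with $a>0$ and $b\in\mathbb R^d$ form a solvable Lie group. It satisfies (2), acts simply transitively by $(\beta,\sigma)\mapsto(a\beta+b,a\sigma)$, and has the stated prior as a right Haar measure.

Put $s(x)=\min_\beta(x-D_1\beta)^TK_1^{-1}(x-D_1\beta)$, which is positive for almost all $x$. For such $x$, integrating out $\beta$ gives

$$
\bar p(x)\propto\int_0^\infty\sigma^{d-n-1}e^{-s(x)/(2\sigma^2)}\,d\sigma<\infty .
$$

Theorem 2.4 applies. ∎

## Appendix A: Second Countability

In [6], the group $G$ is locally compact and $\sigma$-compact, and orbit regularity provides a point $x_0\in\mathcal Y^n$ with trivial stabilizer. We check that $G$ is then second countable.

The map $g\mapsto gx_0$ is a Borel injection into a Polish space. By Lusin's theorem it is continuous on a compact set $C$ of positive Haar measure, so $C$ is metrizable. The set $CC^{-1}$ is a continuous Hausdorff image of $C\times C$, hence also compact and metrizable. By the Steinhaus-Weil theorem it is a neighborhood of $e$. Its interior is second countable, and countably many translates of that interior cover $G$.

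## Appendix B: An Invariant Version of the Posterior Predictive

We remove the dependence of the null sets on $g$ by a standard argument, compare [14, Section 6.5]. Let $\lambda\sim\rho$ be a probability measure on $G$, and define

$$
\Pi'_x=\int g^{-1}\Pi_{gx}\,\lambda(dg),\qquad 
W=\{x:\ g^{-1}\Pi_{gx}=\Pi'_x\text{ for }\lambda\text{-almost all }g\}.
$$

Equality of probability measures on $G$ can be tested on a countable algebra, so $W$ is Borel. By Lemma 2.3 and Tonelli's theorem, almost every $x$ lies in $W$ and has $\Pi'_x=\Pi_x$.

Let $x\in W$ and $h\in G$. Right translations preserve $\lambda$-null sets, so for almost all $g$,

$$g^{-1}\Pi_{ghx}=h\,(gh)^{-1}\Pi_{(gh)x}=h\Pi'_x.$$

Thus $hx\in W$ and $\Pi'_{hx}=h\Pi'_x$. Using $\Pi'$ in place of $\Pi$ in (1) gives a version of $q^\rho$ that is exactly invariant on the invariant conull set $W$.

If any invariant procedure exists on all of $\mathcal Y^n$, we may use it outside $W$. This gives an everywhere invariant version of $q^\rho$ with the same risk. Hence $q^\rho$ attains the minimum over invariant procedures whenever that class is nonempty.
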